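\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[top=1in,bottom=1in,left=0.75in,right=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\Gap}{\mathsf{Gap}}

\begin{document}

\title{On the Rate of Convergence of Batch-Filling to its Mean-Field Limit: Lower Bounds and Resonant Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $M$ servers, the power-of-two-choices has steady-state mean-square error $1/M$ from its mean-field limit, up to logarithmic factors. This paper shows that this rate does not always extend to batch-filling, which spreads a batch of $m$ tasks over $dm$ sampled exponential servers. Fix a load $\lambda\in(0,1)$ and a rational $d\geq1$. Over all batch sizes, the smallest mean-square error from the large-batch mean-field limit is $\Theta(M^{-1/2})$ if $(1-\lambda)(1+\lambda d)^j=1$ for an integer $j$, and $\Theta(\log M/M)$ otherwise. The smallest error in the mean queue length is $\Theta(M^{-1/4})$ and $e^{-\Theta(\sqrt M)}$, respectively, and it is attained at $m=\Theta(\sqrt M)$. The lower bounds hold for every Markov rule that places the tasks on the sampled servers.
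\end{abstract}

\section{Introduction}

The power-of-two-choices \cite{Mit96,VDK96} is the standard example of a load balancing algorithm that is well described by a mean-field limit. For a fixed load and $M$ servers, Ying \cite{Yin16b} bounded its steady-state mean-square error by $O((\log M)^3(\log\log M)^2/M)$, using Stein's method \cite{Yin16} and a truncated mean-field model. Luczak and McDiarmid \cite{LM07} had shown that the error in the law of one queue is of order $1/M$ up to logarithmic factors. Gast \cite{Gas17} later obtained $O(1/M)$ errors, without logarithms, for smooth and exponentially stable models that include the power-of-two-choices. Further work identified the $1/M$ term \cite{GVH17} and treated heavy traffic \cite{Yin17,HLY20} and heterogeneous systems \cite{Yin26}.

Two systems are named in \cite{Yin16b} as examples whose rates of convergence were not understood, and that paper suggests applying its approach to other infinite-dimensional models. The first is the batch-filling algorithm of Ying, Srikant and Kang \cite{YSK15}. A batch of $m$ tasks samples $dm$ servers and fills their queues from the bottom, and the mean-field limit ${\bf s}^*$ is taken with both $M$ and $m$ growing. The second is the partial resource pooling model of Tsitsiklis and Xu \cite{TX12}. In both limits the queue length is bounded; see \cite{HKV23} for non-exponential service times. Neither drift is smooth, so the results above do not apply. That smoothness can matter was noted in \cite{Gas17}, but we know of no published rate for either system.

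This paper determines the rates for both systems, at loads bounded away from zero and one. Our main result concerns batch-filling. Let
$$\sigma^2=\frac1m+\frac mM,$$
and let $\Delta$ be the distance from $\log\frac1{1-\lambda}/\log(1+\lambda d)$ to the nearest positive integer. We call the load \emph{resonant} if $\Delta=0$. For $d=2$, the loads $1/2$ and $\sqrt3/2$ are resonant. For every batch size and every Markov rule that places tasks on the sampled servers, we prove that the mean queue length exceeds its mean-field value by at least $c\sigma e^{-C\Delta^2/\sigma^2}$, and that the mean-square error is at least $c(m/M+\sigma^2e^{-C\Delta^2/\sigma^2})$. Batch-filling attains both bounds, up to the values of the constants. For fixed $\lambda$ and rational $d\ge1$, minimizing over $m$ gives the following rates.
\begin{center}
\begin{tabular}{l|cc}
 & resonant load & any other load\\ \hline
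mean-square error & $\Theta(M^{-1/2})$ & $\Theta(\log M/M)$\\
error in the mean queue length & $\Theta(M^{-1/4})$ & $e^{-\Theta(\sqrt M)}$
\end{tabular}
\end{center}
So a bound of the form proved in \cite{Yin16b} fails at resonant loads, however the batch size is chosen. At all other loads such a bound holds for a suitable batch size, and exactly one logarithm is needed. It also follows that the batch size minimizing the mean delay of a task is $\Theta(\sqrt M)$. For resource pooling with fixed parameters and a pooled capacity below the load, we show that the mean-square error is $\Theta(1/M)$, while the error in the mean queue length is $\Theta(M^{-1/2})$ at an analogous resonance and $\Theta(1/M)$ elsewhere.

The lower bound rests on one observation. Under any rule, the deviation of the drift from a fixed linear system is bounded in $L^1$ by the error in the mean queue length. If that error were too small, the system would fluctuate like the linear one, and the fluctuations would carry it across a kink of the drift, which creates a larger error. The effect of a kink is familiar from the Halfin--Whitt regime \cite{HW81}. The remaining tools are classical: exponential martingales, the stationary generator identity \cite{GZ08} as used in \cite{Yin16,Yin16b}, and the tail-sum coordinates of \cite{VDK96,TX12}.

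\section{Batch-filling and its mean-field limit}
\label{sec:model}

There are $M$ servers with unlimited buffers and independent exponential service times of mean one. Batches of $m$ tasks arrive according to a Poisson process of rate $\lambda M/m$. Each batch samples a uniformly random set $S$ of $n=dm$ distinct servers, where $d\geq1$ and $n\leq M$ is an integer.

A \emph{rule} immediately places all $m$ tasks on servers in $S$. The placement may depend on $S$, on the whole queue-length vector ${\bf Q}$, and on independent randomness. We consider rules under which ${\bf Q}$ has a stationary distribution, and $E$ and $P$ refer to any such distribution. \emph{Batch-filling} is the rule that places the tasks one at a time, each on a currently shortest queue in $S$. For $m=1$ and $d=2$, it is the power-of-two-choices with distinct samples.

Until Section \ref{sec:pool}, $(\lambda,d)$ ranges over a fixed compact subset of $(0,1)\times[1,\infty)$. The positive constants $c,C$ depend only on this set and may change from line to line.

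Let $s_k$ be the fraction of queues of length at least $k$. For $k\ge0$, define
$$U_k=\sum_{j>k}s_j,\qquad D_k=\sum_{j=1}^k(1-s_j)=\frac1M\sum_{i=1}^M(k-Q_i)^+,\qquad \hat D_k=\frac1n\sum_{i\in S}(k-Q_i)^+,$$
where $S$ is independent of ${\bf Q}$. The \emph{height} of a task is the length of its queue just after it is placed. Let $a_k=a_k({\bf Q})$ be the expected fraction of an arriving batch that receives a height larger than $k$. The generator $G$ of the chain satisfies
\begin{equation}
GU_k=\lambda a_k-s_{k+1}.\label{eq:gen}
\end{equation}
The total transition rate is bounded, so $E[Gf]=0$ for every integrable $f$. Taking $f=s_k$ shows that $E[GU_k]$ does not depend on $k$. It tends to zero as $k\to\infty$ by dominated convergence, so
\begin{equation}
E[s_{k+1}]=\lambda E[a_k],\qquad k\geq0.\label{eq:bal}
\end{equation}
At most $n\hat D_k$ tasks of a batch can receive a height of at most $k$. With Jensen's inequality, this gives
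\begin{equation}
a_k\geq E\big[(1-d\hat D_k)^+\,\big|\,{\bf Q}\big]\geq(1-dD_k)^+.\label{eq:ak}
\end{equation}
Under batch-filling the first inequality is an equality. We write $r_k=a_k-(1-dD_k)^+\geq0$.

Since $d\geq1$, the quantity $(1-d\hat D_k)^+$ is at most the fraction of sampled queues of length at least $k$. Hence batch-filling satisfies
\begin{equation}
GU_k\leq\lambda s_k-s_{k+1}.\label{eq:dom}
\end{equation}
The drift of $\sum_k\lambda^{-k/2}U_k$ is then at most $\lambda-(\sqrt\lambda-\lambda)\sum_{k\geq1}\lambda^{-k/2}s_k$, which is below $-1$ outside a finite set. The empty state is reachable from every state, so batch-filling has a unique stationary distribution. By (\ref{eq:bal}), it satisfies $E[s_{k+1}]\leq\lambda E[s_k]\leq\lambda^{k+1}$.

The mean-field limit of \cite{YSK15} is obtained by removing all randomness from (\ref{eq:bal}) and (\ref{eq:ak}). It solves $s^*_{k+1}=\lambda(1-dD_k^*)^+$, where a star denotes evaluation at ${\bf s}^*$. Put
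$$\theta=1+\lambda d,\qquad\kappa=\log_\theta\frac1{1-\lambda},\qquad K=\lceil\kappa\rceil,\qquad\Delta=\min_{j\in\{1,2,\dots\}}|\kappa-j|<1.$$
By induction,
\begin{equation}
s_k^*=\left(1-\theta^{k-1-\kappa}\right)^+\quad(k\geq1),\qquad\lambda(1-dD_k^*)=1-\theta^{k-\kappa}\quad(0\leq k\leq K).\label{eq:star}
\end{equation}
Thus $K$ is the largest queue length in the limit, and the load is resonant exactly when $dD_K^*=1$. Every $d$ has infinitely many resonant loads, because $\kappa\to\infty$ as $\lambda\to1$.

We study the two errors
$$\MSE=E\Big[\sum_{k\geq1}(s_k-s_k^*)^2\Big],\qquad\Gap=\sum_{k\geq1}e_k,\quad\hbox{where } e_k=E[s_k]-s_k^*.$$
$\Gap$ is the mean queue length per server minus its mean-field value. The vector ${\bf s}^*$ is the large-batch limit and does not depend on $m$. The next lemma shows that it is also a benchmark that no rule and no batch size can beat.

\begin{lemma}\label{lem:sign}
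Under every rule, $e_{k+1}\geq\lambda E[r_k]\geq0$ for all $k\geq0$. Furthermore,
\begin{align}
\lambda E\big[(d\hat D_k-1)^+\big]\leq\lambda E\big[a_k-(1-dD_k)\big]&\leq e_{k+1},\qquad 0\le k<K,\label{eq:below}\\
\lambda E\big[(1-d\hat D_K)^+\big]\leq\lambda E[a_K]&=e_{K+1}.\label{eq:above}
\end{align}
\end{lemma}
\begin{proof}
If $e_1,\dots,e_k\geq0$, then $E[D_k]\leq D_k^*$. So (\ref{eq:bal}) and Jensen's inequality give
$$E[s_{k+1}]\geq\lambda E[r_k]+\lambda(1-dE[D_k])^+\geq\lambda E[r_k]+s_{k+1}^*,$$
and the first claim follows by induction. The first inequality in (\ref{eq:below}) follows from (\ref{eq:ak}) and $z^+=z+(-z)^+$. The second holds because $\lambda(1-dE[D_k])\geq\lambda(1-dD_k^*)=s^*_{k+1}$ for $k<K$. Finally, (\ref{eq:above}) follows from (\ref{eq:bal}), (\ref{eq:ak}) and $s^*_{K+1}=0$.
\end{proof}

We will use Hoeffding's inequality \cite{Hoe63}. If $\hat\mu$ is the average of $n$ values drawn without replacement from a population in $[0,b]$ with average $\mu$, then for all real $\beta$ and all $x\geq0$,
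\begin{equation}
E\big[e^{\beta(\hat\mu-\mu)}\big]\leq e^{\beta^2b^2/(8n)},\qquad P\big(\pm(\hat\mu-\mu)\geq x\big)\leq e^{-2nx^2/b^2}.\label{eq:hoef}
\end{equation}

\section{Lower bounds on the rate of convergence}
\label{sec:lower}

In this section the rule is arbitrary. We bound from below
$$\varepsilon=\sum_{k=1}^{K+1}e_k\leq\Gap.$$
Define $u_k=\sum_{j=k+1}^K(s_j-s_j^*)$ for $0\leq k\leq K$. Then $u_K=0$ and $D_k-D_k^*=u_k-u_0$. For $k<K$, equations (\ref{eq:gen}) and (\ref{eq:star}) give
$$Gu_k=\lambda d(u_0-u_k)+(u_{k+1}-u_k)+R_k,\qquad R_k=\lambda\big(a_k-(1-dD_k)\big)-\lambda a_K+s_{K+1}.$$
Each of the three terms of $R_k$ has a fixed sign, so Lemma \ref{lem:sign} yields
$$E|R_k|\leq e_{k+1}+2e_{K+1}\leq2\varepsilon.$$

In vector form, $G{\bf u}=B{\bf u}+{\bf R}$ with ${\bf u}=(u_0,\dots,u_{K-1})$. The matrix $B$ generates a chain that moves up at rate one, returns to $0$ at rate $\lambda d$, and is killed on reaching $K$. Therefore $\|e^{Bt}\|\leq Ce^{-ct}$ for $t\ge0$. Run the stationary system on $(-\infty,0]$, and let $d{\bf N}=d{\bf u}-G{\bf u}\,dt$ be the martingale part of ${\bf u}$. Since ${\bf u}$ is bounded, variation of constants gives
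\begin{equation}
{\bf u}(0)={\bf X}+{\bf Y},\qquad{\bf X}=\int_{-\infty}^0e^{B|t|}\,d{\bf N}(t),\qquad{\bf Y}=\int_{-\infty}^0e^{B|t|}{\bf R}(t)\,dt,\qquad E\|{\bf Y}\|\leq C\varepsilon.\label{eq:rep}
\end{equation}

Consider $X={\bf b}\cdot{\bf X}$ for a fixed vector with $\|{\bf b}\|_1\leq2$. It is the terminal value of a compensated jump martingale. A batch at time $t$ causes a jump $J$ with $|J|\leq Ce^{-c|t|}m/M$, and batches arrive at rate $\lambda M/m$. A departure causes a jump with $|J|\leq Ce^{-c|t|}/M$, and departures occur at rate at most $M$. So the predictable quadratic variation satisfies $\langle X\rangle\leq Cm/M$.

Let $\Gamma(\beta)$ be the compensator, at time $0$, of the sum of $e^{\beta J}-1-\beta J$ over all jumps. For $|\beta|\leq2M/m$ we have $|\beta J|\leq C$, and hence
\begin{equation}
c\beta^2\langle X\rangle\leq\Gamma(\beta)\leq C\beta^2\frac mM,\qquad E\big[e^{\beta X-\Gamma(\beta)}\big]=1.\label{eq:exp}
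\end{equation}
The equality holds on the infinite time interval because the same upper bound at $2\beta$ keeps the exponential martingale bounded in $L^2$. Apply Chernoff's bound to $X$ and Markov's inequality to ${\bf Y}$. For each constant $x\in(0,1)$, we obtain
\begin{equation}
P\big(|{\bf b}\cdot{\bf u}|>x\big)\leq C\varepsilon+Ce^{-cM/m},\label{eq:far}
\end{equation}
where $c$ and $C$ also depend on $x$.

\begin{lemma}\label{lem:near}
There is a constant $\delta>0$ such that, under every rule, $\Delta+\sigma\leq\delta$ implies
$$\varepsilon\geq c\sigma e^{-C\Delta^2/\sigma^2}.$$
\end{lemma}
\begin{proof}
Let $j\geq1$ be the integer with $|\kappa-j|=\Delta$. Then $j\in\{K-1,K\}$, and $|D_j^*-1/d|\leq C_1\Delta$ by (\ref{eq:star}). Set $\zeta=1$ if $j=K-1$ and $\zeta=-1$ if $j=K$. Choose ${\bf b}$ so that ${\bf b}\cdot{\bf u}=\zeta(u_j-u_0)=\zeta(D_j-D_j^*)$. Draw an independent sample $S$ at time $0$, and put
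$$X={\bf b}\cdot{\bf X},\qquad W=X+\zeta(\hat D_j-D_j).$$
By (\ref{eq:rep}), $\zeta(\hat D_j-1/d)\geq W-C_1\Delta-|{\bf b}\cdot{\bf Y}|$. By (\ref{eq:below}) or (\ref{eq:above}), the positive part of the left side has mean at most $C\varepsilon$. So $E[(W-C_1\Delta)^+]\leq C\varepsilon$, and
\begin{equation}
P(W\geq C_1\Delta+\sigma)\leq C\varepsilon/\sigma.\label{eq:Wup}
\end{equation}
We now bound this probability from below, using the noise in the sample and the noise in the arrivals.

For the sample, let $\Lambda(\beta)=\log E[e^{\beta\zeta(\hat D_j-D_j)}\,|\,{\bf Q}(0)]$. By Jensen's inequality and (\ref{eq:hoef}), $0\leq\Lambda(\beta)\leq C\beta^2/m$. If $2n\leq M$, we can generate $S$ by drawing $n$ disjoint random pairs of servers and choosing one server from each pair with a fair coin. Let $\eta_i$ be the difference of the two values of $(j-Q)^+$ in pair $i$. Average over the coins, and then apply Jensen's inequality to the choice of the pairs. This gives
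$$\Lambda(\beta)\geq nE\left[\log\cosh\frac{\beta\eta_1}{2n}\,\Big|\,{\bf Q}(0)\right].$$
With probability at least $2s_1(1-s_1)$, exactly one server of the pair is idle, and then $|\eta_1|\geq1$. Hence
\begin{equation}
\Lambda(\beta)\geq c\,s_1(0)(1-s_1(0))\frac{\beta^2}m\qquad\hbox{if }2n\leq M\hbox{ and }0\leq\beta\leq m.\label{eq:sample}
\end{equation}

For the arrivals, note that a batch at time $t$ lowers $D_j$ by $(1-a_j(t))m/M$ on average. Since $\|e^{B|t|}-I\|\leq C|t|$, there is a constant $t_0>0$ such that, for $t\in[-t_0,0]$, the mean of the corresponding jump $J$ is at least $(3/4-a_j(t))m/M$ in absolute value. Let $\bar a$ be the time average of $a_j$ over $[-t_0,0]$. By the Cauchy--Schwarz inequality,
\begin{equation}
\langle X\rangle\geq\frac{\lambda m}M\int_{-t_0}^0\big((3/4-a_j(t))^+\big)^2dt\geq\frac{\lambda t_0}{16}\cdot\frac mM\qquad\hbox{if }\bar a\leq\frac12.\label{eq:arr}
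\end{equation}

Let $\mathcal B$ be the event that $\bar a>1/2$ or $|s_1(0)-\lambda|>\frac12\min\{\lambda,1-\lambda\}$. For $0\leq\beta\leq\sigma^{-2}$, equations (\ref{eq:exp}), (\ref{eq:sample}) and (\ref{eq:arr}) show that
\begin{equation}
\Gamma(\beta)+\Lambda(\beta)\geq c_2\beta^2\sigma^2\qquad\hbox{outside }\mathcal B.\label{eq:cum}
\end{equation}
When $2n>M$, the term $\Gamma(\beta)$ alone suffices, because then $\sigma^2\leq Cm/M$.

To bound $P(\mathcal B)$, note that $\bar a>1/2$ forces $a_j>1/4$ during at least a quarter of the interval. So $P(\bar a>1/2)\leq4P(a_j>1/4)$. Moreover,
$$a_j\leq r_j+dC_1\Delta+d|u_j-u_0|,\qquad E[r_j]\leq C\varepsilon,\qquad s_1-\lambda=u_0-u_1.$$
If $dC_1\delta\leq1/8$, it follows from (\ref{eq:far}) that
\begin{equation}
P(\mathcal B)\leq C\varepsilon+Ce^{-c/\sigma^2}.\label{eq:bad}
\end{equation}

Finally, let $Z=\exp(\beta W-\Gamma(\beta)-\Lambda(\beta))$ with $0<\beta\leq\sigma^{-2}$. Then $E[Z]=1$ and $E[Z^2]\leq E[e^{2\beta W}]\leq e^{C\beta^2\sigma^2}$. The Paley--Zygmund inequality gives
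$$P(Z\geq1/2)\geq\frac1{4E[Z^2]}\geq\frac14e^{-C\beta^2\sigma^2}.$$
On $\{Z\geq1/2\}\setminus\mathcal B$, inequality (\ref{eq:cum}) implies $W\geq c_2\beta\sigma^2-\beta^{-1}\log2$. Take $\beta=C_3(\Delta+\sigma)/\sigma^2$, with $C_3$ so large that the right side is at least $C_1\Delta+\sigma$. This $\beta$ is allowed if $C_3\delta\leq1$. Combining with (\ref{eq:Wup}) and (\ref{eq:bad}), we obtain
$$\frac14e^{-C(\Delta+\sigma)^2/\sigma^2}\leq\frac{C\varepsilon}\sigma+Ce^{-c/\sigma^2}.$$
The constants here do not depend on $\delta$. For small $\delta$, the last term is at most half of the left side, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:away}
Under every rule, $\Delta+\sigma>\delta$ implies $\varepsilon\geq ce^{-C/\sigma^2}$.
\end{lemma}
\begin{proof}
By (\ref{eq:above}), $Me_{K+1}$ is the expected number of tasks that receive a height larger than $K$ during $[0,1]$. Suppose that at least $(K+3)M/m$ batches arrive in this interval, and that the rate-$M$ Poisson process of potential departures has at most $2M$ points. These two events are independent, and their probabilities are at least $e^{-CM/m}$ and $1/2$.

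The quantity $M\sum_{k=1}^Ks_k$ lies in $[0,KM]$. It rises by one with each task of height at most $K$, and falls by at most one with each departure. So at most $(K+2)M$ tasks receive such a height, and at least $M$ receive a larger one. Hence $e_{K+1}\geq\frac12e^{-CM/m}$. This proves the lemma if $m\geq\sqrt M$ or if $M$ is bounded.

Now let $m<\sqrt M$ and let $M$ be large, so that $m\leq2/\sigma^2$ and $n/M$ is small. All sampled queues have length at least $k$ with conditional probability at least $((s_k-n/M)^+)^n$. By (\ref{eq:bal}) and Jensen's inequality,
\begin{equation}
E[s_{k+1}]\geq\lambda\big((E[s_k]-n/M)^+\big)^n.\label{eq:all}
\end{equation}
If $\Delta\geq\delta/2$, then $E[s_K]\geq s_K^*\geq c$ by (\ref{eq:star}), and (\ref{eq:all}) gives $e_{K+1}\geq e^{-Cm}$. Otherwise $\sigma>\delta/2$, so $n$ is bounded. Applying (\ref{eq:all}) for $k=1,\dots,K$, starting from $E[s_1]=\lambda$, then gives $e_{K+1}\geq c$.
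\end{proof}

The two lemmas lead to our main theorem.

\begin{theorem}\label{thm:lower}
Let $(\lambda,d)$ lie in a fixed compact subset of $(0,1)\times[1,\infty)$. For all $M$ and $m$ such that $dm\leq M$ is an integer, and under every rule,
$$\Gap\geq c\,\sigma e^{-C\Delta^2/\sigma^2},\qquad\MSE\geq c\left(\frac mM+\sigma^2e^{-C\Delta^2/\sigma^2}\right),\qquad\hbox{where }\sigma^2=\frac1m+\frac mM.$$
\end{theorem}
\begin{proof}
We always have $\sigma\leq\sqrt2$, and $\Delta+\sigma>\delta$ implies $\sigma^{-2}\leq2\delta^{-2}(1+\Delta^2/\sigma^2)$. So Lemmas \ref{lem:near} and \ref{lem:away} give $\varepsilon\geq c\sigma e^{-C\Delta^2/\sigma^2}$ in all cases. Since $\Gap\geq\varepsilon$ and $\MSE\geq\varepsilon^2/(K+1)$, it remains to prove $\MSE\geq cm/M$.

During $[0,1]$, let $N$ count the batches and $T$ the departures. Let $I$ count the tasks that receive a height larger than $K$, and $I'$ the departures from queues longer than $K$. Then
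$$mN=M\big(u_0(1)-u_0(0)\big)+T+I-I'.$$
We have $E|u_0|\leq C\sqrt{\MSE}$ and $E[I]=E[I']=Me_{K+1}\leq M\sqrt{\MSE}$. The centered variable $T-M\int_0^1s_1\,dt$ has variance at most $M$, so $E|T/M-\lambda|\leq\sqrt{\MSE}+M^{-1/2}$. Since $N$ is Poisson with mean $\lambda M/m\geq\lambda$,
$$c\sqrt{m/M}\leq E\left|\frac{mN}M-\lambda\right|\leq C\sqrt{\MSE}+M^{-1/2}.$$
This proves the claim when $m$ exceeds a large constant. For smaller $m$ we have $\sigma\geq c$, and so $\MSE\geq c$.
\end{proof}

\section{The rate of convergence of batch-filling}
\label{sec:upper}

We next show that batch-filling attains the lower bounds. The proof uses two concentration results, Lemmas \ref{lem:tail} and \ref{lem:conc}, which are established in Section \ref{sec:conc}. They provide a level $L$ with $K<L\leq C$ such that
\begin{align}
E[U_L]&\leq Ce^{-c/\sigma^2},\label{eq:c1}\\
P\big(|D_k-D_k^*|>x\big)&\leq Ce^{-cx^2/\sigma^2}\qquad(k\leq L,\ x\geq0),\label{eq:c2}\\
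\MSE&\leq C\Big(\frac mM+\sum_{k<L}E[r_k^2]+E[U_L]\Big).\label{eq:c3}
\end{align}
Also, under batch-filling, (\ref{eq:ak}) and (\ref{eq:hoef}) imply
\begin{equation}
0\leq r_k\leq dE\big[|\hat D_k-D_k|\,\big|\,{\bf Q}\big]\leq C/\sqrt m\leq C\sigma\qquad(k\leq L).\label{eq:r}
\end{equation}

\begin{theorem}\label{thm:upper}
For the same range of parameters as in Theorem \ref{thm:lower}, batch-filling satisfies
$$\Gap\leq C\sigma e^{-c\Delta^2/\sigma^2},\qquad\MSE\leq C\left(\frac mM+\sigma^2e^{-c\Delta^2/\sigma^2}\right).$$
\end{theorem}
\begin{proof}
For $1\leq k<L$, let $g_k=1-dD_k^*$ and $\xi_k=d(\hat D_k-D_k^*)$. We have $|g_k|\geq c\Delta$. This follows from (\ref{eq:star}) if $k\leq K$, and from $g_k\leq g_K-d\leq-1$ if $k>K$. By (\ref{eq:c2}) and (\ref{eq:hoef}), $P(|\xi_k|>x)\leq Ce^{-cx^2/\sigma^2}$, so
$$E\big[(|\xi_k|-|g_k|)^+\big]\leq C\sigma e^{-c\Delta^2/\sigma^2}.$$
Now use the inequality
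$$(g_k-\xi_k)^+-g_k^+\leq-\xi_k{\bf 1}_{\{g_k>0\}}+(|\xi_k|-|g_k|)^+.$$
Its left side has mean $e_{k+1}/\lambda$, and $-E[\xi_k]=d\sum_{i=1}^ke_i\geq0$. Therefore
$$e_{k+1}\leq\lambda d\sum_{i=1}^ke_i+C\sigma e^{-c\Delta^2/\sigma^2}.$$
Since $e_1=0$ and $L\leq C$, we get $\sum_{k\leq L}e_k\leq C\sigma e^{-c\Delta^2/\sigma^2}$. The remaining levels contribute $E[U_L]$, which is at most $C\sigma^2e^{-c\Delta^2/\sigma^2}$ by (\ref{eq:c1}). This bounds $\Gap$.

By (\ref{eq:r}) and Lemma \ref{lem:sign}, $E[r_k^2]\leq C\sigma E[r_k]\leq C\sigma\,\Gap$. Substituting into (\ref{eq:c3}) bounds $\MSE$.
\end{proof}

\begin{cor}\label{cor:opt}
Fix $\lambda\in(0,1)$ and a rational $d\geq1$, and let $M\to\infty$. Take minima over all $m$ such that $dm\leq M$ is an integer, either for batch-filling alone or over all rules.
\begin{enumerate}
\item At a resonant load, $\min\MSE=\Theta(M^{-1/2})$ and $\min\Gap=\Theta(M^{-1/4})$.
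\item At any other load, $\min\MSE=\Theta(\log M/M)$ and $\min\Gap=e^{-\Theta(\sqrt M)}$.
\end{enumerate}
In both cases, every batch size that minimizes the mean response time of a task under batch-filling is $\Theta(\sqrt M)$.
\end{cor}
\begin{proof}
The allowed batch sizes are the multiples of a fixed integer, up to $M/d$. We have $\sigma^2\geq2M^{-1/2}$, and $\sigma^2=O(M^{-1/2})$ if and only if $m=\Theta(\sqrt M)$. The bounds on $\Gap$ in Theorems \ref{thm:lower} and \ref{thm:upper} increase with $\sigma$. This gives both values of $\min\Gap$, and shows that a minimizer has $\sigma^2=O(M^{-1/2})$. By Little's law, minimizing $\Gap$ is the same as minimizing the mean response time.

If $\Delta=0$, both bounds on $\MSE$ are of order $\sigma^2$. If $\Delta>0$, then $\sigma^2\geq1/m$ gives $\MSE\geq c(m/M+m^{-1}e^{-Cm})$. The first term is at least $c\log M/M$ when $m\geq(\log M)/(2C)$, and the second is at least $c\log M/M$ for smaller $m$. Taking $m$ to be a large constant multiple of $\log M$ in Theorem \ref{thm:upper} attains this order.
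\end{proof}

The constants in the two theorems are uniform in the load. So the slow rates in the first case hold throughout a window $\Delta=O(M^{-1/4})$ around each resonant load.

\section{Concentration properties of batch-filling}
\label{sec:conc}

This section proves (\ref{eq:c1})--(\ref{eq:c3}) for batch-filling. Let $\rho=\sqrt\lambda$ and $L=\max\{K+1,\lceil8/(1-\rho)\rceil\}$. As in \cite{Yin16b} we truncate the system, but here a bounded number of levels is enough.

\begin{lemma}\label{lem:tail}
Under batch-filling, (\ref{eq:c1}) holds.
\end{lemma}
\begin{proof}
We first bound the tail of $U_0$. Let $\eta=\frac14\log(1/\lambda)$ and $\beta=\eta M/m$. Define $z_k=U_k-\sum_{j>k}\rho^j$ for $k\geq0$, and $z_{-1}=z_0$. Let $F(z)=e^{\beta z}$ for $z\leq1$, and continue $F$ along its tangent for $z>1$. Then $F$ is positive, increasing and convex, it has linear growth, and $F'(z+h)\leq e^{\beta|h|}F'(z)$.

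The jumps of $U_k$ have size at most $m/M$, and $a_k\leq s_k$. Hence
\begin{align*}
e^\eta GF(z_k)&\leq F'(z_k)(\rho s_k-s_{k+1})=F'(z_k)\big(\rho(z_{k-1}-z_k)+(z_{k+1}-z_k)\big)\\
&\leq\rho\big(F(z_{k-1})-F(z_k)\big)+F(z_{k+1})-F(z_k),
\end{align*}
where the last step uses convexity. So $f_k=E[F(z_k)]$ satisfies $f_{k+1}-f_k\geq\rho(f_k-f_{k-1})$, with $f_{-1}=f_0$. The sequence is therefore nondecreasing. It tends to $F(0)=1$, because $E|z_k|\to0$ and $F$ is Lipschitz. Thus $f_0\leq1$, and
\begin{equation}
P\Big(U_0>\frac1{1-\rho}\Big)=P(z_0>1)\leq e^{-\eta M/m}.\label{eq:U0}
\end{equation}

Now let $k\geq L$. If $U_0\leq1/(1-\rho)\leq k/8$, then at most a quarter of all queues are longer than $k/2$. If $\hat D_k<1$, then at least half of the sampled queues are longer than $k/2$. By (\ref{eq:bal}), (\ref{eq:hoef}) and (\ref{eq:U0}),
$$E[s_{k+1}]\leq P(\hat D_k<1)\leq e^{-n/8}+e^{-\eta M/m}\leq2e^{-c/\sigma^2}.$$
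Take the geometric mean of this bound and $E[s_{k+1}]\leq\lambda^{k+1}$, and sum over $k\geq L$.
\end{proof}

\begin{lemma}\label{lem:conc}
Under batch-filling, (\ref{eq:c2}) and (\ref{eq:c3}) hold.
\end{lemma}
\begin{proof}
Let $v_k=\sum_{j=k+1}^L(s_j-s_j^*)$ for $0\leq k\leq L$. Then $v_L=0$ and $D_k-D_k^*=v_k-v_0$. The function $D\mapsto\lambda(1-dD)^+$ is nonincreasing and $\lambda d$-Lipschitz. So for $k<L$,
$$Gv_k=\alpha_k(v_0-v_k)+(v_{k+1}-v_k)+\lambda r_k-\lambda a_L+s_{L+1},$$
where $\alpha_k=\alpha_k({\bf Q})\in[0,\lambda d]$. Put $H=\lambda a_L+s_{L+1}$. Then $0\le H\leq2$ and $E[H]\leq2E[U_L]$.

The weights $w_k=(\theta^L-\theta^k)/(\theta-1)$ satisfy
$$\alpha_k(w_0-w_k)+(w_{k+1}-w_k)\leq(\theta^k-1)-\theta^k=-1.$$
In the coordinates $y_k=v_k/w_k$, $k<L$, the first two terms of the drift therefore take the form $A{\bf y}$. In every state, the matrix $A$ has off-diagonal entries in $[0,C]$ and row sums at most $-1/w_0$. For an even integer $q$, Young's inequality gives $y_k^{q-1}y_i\leq y_k^q+y_i^q/q$, so
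$$\sum_ky_k^{q-1}(A{\bf y})_k\leq\Big(-\frac1{w_0}+\frac Cq\Big)\sum_ky_k^q.$$
Fix $q$ so large that the coefficient is at most $-1/(2w_0)$, and let $\Phi=\|{\bf y}\|_q^2$. This function has a Lipschitz gradient, and $c\|{\bf v}\|^2\leq\Phi\leq C\|{\bf v}\|^2\leq C$.

The jumps of ${\bf y}$ have size at most $Cm/M$. The sum of their squared sizes, weighted by the transition rates, is also at most $Cm/M$. By Taylor's formula,
$$G\Phi\leq-c\Phi+C\sqrt\Phi\Big(\sum_{k<L}r_k+H\Big)+\frac{Cm}M,$$
and hence, with new constants,
\begin{equation}
G\Phi\leq-c\Phi+C\Big(\frac mM+\sum_{k<L}r_k^2+H\Big).\label{eq:Phi}
\end{equation}
Taking expectations proves (\ref{eq:c3}), because $\sum_k(s_k-s_k^*)^2\leq C\Phi+U_L$.

For (\ref{eq:c2}), let $\gamma=\epsilon/\sigma^2$ with a small constant $\epsilon>0$. The jumps of $\Phi$ have size at most $Cm/M$, and the rate-weighted sum of their squares is at most $C(\Phi+\sigma^2)m/M$. Using $e^x\leq1+x+x^2$ for $|x|\leq1$, together with (\ref{eq:r}) and (\ref{eq:Phi}), we obtain for small $\epsilon$
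$$Ge^{\gamma\Phi}\leq\gamma e^{\gamma\Phi}\big(G\Phi+C\epsilon(\Phi+\sigma^2)\big)\leq\gamma e^{\gamma\Phi}\big(-c\Phi+C\sigma^2+CH\big).$$
When $\Phi$ exceeds a large constant multiple of $\sigma^2$, we have $-c\Phi+C\sigma^2\leq-\sigma^2$. Otherwise $e^{\gamma\Phi}\leq C$. Taking expectations gives
$$E\big[e^{\gamma\Phi}\big]\leq C+C\sigma^{-2}e^{C\epsilon/\sigma^2}E[H].$$
By Lemma \ref{lem:tail}, the right side is bounded if $\epsilon$ is small enough. Since $(D_k-D_k^*)^2\leq C\Phi$, Markov's inequality yields (\ref{eq:c2}).
\end{proof}

\section{The rate of convergence of partial resource pooling}
\label{sec:pool}

In the model of \cite{TX12}, each of the $M$ queues receives Poisson arrivals at rate $\lambda$ and has an exponential server of rate $1-p$. At the points of a Poisson process of rate $pM$, a central server removes a task from a longest queue, unless the system is empty. We fix $0<p<\lambda<1$, and constants now depend on $(\lambda,p)$. The generator satisfies
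$$GU_k=\lambda s_k-(1-p)s_{k+1}-p{\bf 1}_{\{U_k>0\}}.$$
This implies (\ref{eq:dom}). As in Section \ref{sec:model}, the stationary distribution exists and is unique, $E[GU_k]=0$, and $E[s_{k+1}]\leq\lambda E[s_k]$.

The mean-field limit is given by $s_0^*=1$ and $(1-p)s^*_{k+1}=(\lambda s_k^*-p)^+$. It has a last positive entry $s_K^*$, with $K\geq1$ and $\lambda s_K^*\leq p$. We define $e_k$, $\Gap$ and $\MSE$ as before.

\begin{theorem}\label{thm:pool}
Under partial resource pooling with fixed $0<p<\lambda<1$, as $M\to\infty$,
$$\MSE=\Theta(1/M),\qquad\Gap=\begin{cases}\Theta(M^{-1/2}),&\hbox{if }\lambda s_K^*=p,\\ \Theta(1/M),&\hbox{if }\lambda s_K^*<p.\end{cases}$$
\end{theorem}
\begin{proof}
Let $x_k=s_k-s_k^*$, $u_k=U_k-U_k^*$ and $\chi_k=\min\{1,\lambda s_k^*/p\}$. Then
$$Gu_k=\lambda x_k-(1-p)x_{k+1}-p\big({\bf 1}_{\{U_k>0\}}-\chi_k\big).$$
By Minkowski's inequality, $E[u_k^2]\leq C\lambda^k$. The variable $u_k$ moves by $\pm1/M$, and its mean upward and downward rates both equal $\lambda ME[s_k]$. So $E[Gu_k^2]=0$ reads
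\begin{equation}
E\big[u_k\big((1-p)x_{k+1}-\lambda x_k\big)\big]+ph_k=\frac{\lambda E[s_k]}M,\qquad h_k=\begin{cases}U_k^*P(U_k=0),&k<K,\\(1-\chi_k)E[U_k],&k\geq K.\end{cases}\label{eq:pool}
\end{equation}
Multiply by $\pi_k=((1-p)/\lambda)^k$ and sum over $k$. All the sums converge absolutely. Since $x_0=0$ and $u_{k-1}-u_k=x_k$, we obtain
$$\lambda\sum_{k\geq1}\pi_kE[x_k^2]+p\sum_{k\geq0}\pi_kh_k=\frac\lambda M\sum_{k\geq0}\pi_kE[s_k]\leq\frac\lambda{pM}.$$
Every term is nonnegative, so $E[x_k^2]$ and $h_k$ are $O(1/M)$ for each fixed $k$. In particular $E[U_{K+1}]=h_{K+1}=O(1/M)$, and therefore $\MSE=O(1/M)$.

We also have $E[s_{K+2+i}^2]\leq\lambda^iE[s_{K+2}]\leq C\lambda^i/M$ for $i\geq0$, so $E[u_0^2]=O(1/M)$. Furthermore, $h_0\leq CE[x_1^2]$ because $s_1^*>0$. Equation (\ref{eq:pool}) with $k=0$ now gives
$$\lambda/M\leq C\big(E[x_1^2]/M\big)^{1/2}+CE[x_1^2].$$
Hence $\MSE\geq E[x_1^2]\geq c/M$.

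For $k<K$, the equation $E[Gu_k]=0$ says that $(1-p)e_{k+1}=\lambda e_k+pP(U_k=0)$, with $e_0=0$. Thus $0\leq e_k\leq C/M$ for $k\leq K$, and
$$E[U_K]\leq\Gap\leq E[U_K]+C/M.$$
For $k=K$, the same equation gives $P(U_K>0)\geq\lambda E[s_K]\geq\lambda s_K^*$, so $E[U_K]\geq c/M$. If $\lambda s_K^*<p$, then $E[U_K]=h_K/(1-\chi_K)=O(1/M)$, which settles this case.

Suppose finally that $\lambda s_K^*=p$. Then $E[U_K]\leq E|x_{K+1}|+E[U_{K+1}]=O(M^{-1/2})$. For the lower bound, let $b=\epsilon M^{-1/2}$, and take $F$ on $[0,\infty)$ with $F'(z)=\min\{z,b\}$. By convexity,
$$GF(U_K)\geq F'(U_K)\,GU_K+\frac{\lambda s_K}{2M}{\bf 1}_{\{U_K\leq b-1/M\}}.$$
Here $F'(0)=0$, and $GU_K=\lambda x_K-(1-p)x_{K+1}$ whenever $U_K>0$. So the first term on the right has mean at least $-C\epsilon/M$. Taking expectations gives
$$s_K^*P(U_K\leq b-1/M)\leq C\epsilon+E|x_K|.$$
For small $\epsilon$ and large $M$, this probability is at most $1/2$. Hence $E[U_K]\geq cM^{-1/2}$.
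\end{proof}

\section{Conclusions}

This paper determined how fast the two systems named in \cite{Yin16b} converge to their mean-field limits, for exponential service times and loads bounded away from zero and one. For batch-filling, small batches suffer from sampling noise and large batches from arrival noise. As a result, no batch size and no placement rule has a mean-square error from the large-batch limit below order $\log M/M$, or below order $M^{-1/2}$ at a resonant load. Batch-filling attains both orders. We have not identified the constants in the exponents or their dependence on the load as $\lambda\to1$. The lower bounds assume that every batch samples exactly $dm$ servers and places its tasks on them, so they do not cover adaptive sampling or dispatchers that reuse earlier samples.

\end{document}
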